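# When Do Frozen World Models Keep Their Meaning? Sharp Thresholds for State-Space Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can adapt to a new task by keeping its world model and adding latent variables to it. This presumes that the old coordinates still represent the old variables afterwards. We determine when freezing the old mechanisms guarantees this. Suppose that $k$ variables are added to $d$ old ones, with $m$ action dimensions and $p$ sensors. For generic polynomial dynamics of sufficiently high degree with Gaussian noise, the old variables are identifiable under nonlinear reparameterization exactly when $k\le m$, whatever the sensors. For linear models we give an exact arithmetic criterion, whose threshold is $k=(m+p)/2$. We also find the least number of variables that a frozen linear model needs to reproduce a generic target. When the target has the same, sufficiently large, dimension as the source, this number is $\lceil (m+p)/2\rceil$. Thus a few variables that do not exist in the environment can absorb a change in every mechanism.

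## 1 Introduction

World models are increasingly reused across sequences of tasks. Yang et al. (2025) distinguish two ways in which a task can change:

1. *Distribution shifts:* the variables stay the same, but their mechanisms change.
2. *Space expansions:* new variables appear, such as an enemy absent from earlier levels of a game.

Their method, CSR, first re-estimates a small change factor. If prediction remains poor, it widens the world model, trains the added components, and searches for the number of variables to add. Their identifiability theorem for the added variables supposes that the old variables have already been identified.

Identification in the source task, however, need not survive the expansion. Consider the source $s_{t+1}=a_t$, $o_t=s_t$, and two ways to add a variable $x$:

$$
\begin{array}{llll}
\text{(a)}& s_{t+1}=a_t+x_t,& x_{t+1}=a_t,& o_t=s_t;\\
\text{(b)}& s_{t+1}=a_t,& x_{t+1}=s_t,& o_t=s_t+x_t.
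\end{array}
$$

Both retain every old weight, and both predict $o_t=a_{t-1}+a_{t-2}$. Yet $s_t$ denotes different quantities in them, and the edge between $s$ and $x$ is reversed.

We therefore ask: **how many variables can be added to a frozen world model before its old variables lose their meaning?** Our contributions are as follows.

- For nonlinear polynomial dynamics, we prove that the generic answer is the number of action dimensions. The guarantee needs no conditional independence and no parametric form for the fitted model.
- For partially observed linear models, we give a necessary and sufficient condition in all dimensions, and a procedure that recovers the expansion.
- We compute how many added variables let a frozen linear model imitate an unrelated target.

## 2 World Models with Frozen Representations

We first define expansions, then specialize to linear models, and finally state the results.

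### 2.1 Expanding a Frozen World Model

The source has state $s\in\mathbb R^d$, mean transition $f(s,a)$ with $a\in\mathbb R^m$, and mean observation $g(s)\in\mathbb R^p$. Rewards count as sensors. The target has state $z=(s,x)\in\mathbb R^n$, where $n=d+k$ and $d,k,m,p\ge1$. It follows

$$z_{t+1}=F(z_t,a_t)+\epsilon_t,\qquad o_t=G(z_t)+\epsilon^o_t,$$

with centered i.i.d. noises. Superscripts $s$ and $x$ denote the two blocks of a vector. The target is an *expansion* of the source if masking the new variables gives back the source:

$$F^s(s,0,a)=f(s,a),\qquad G(s,0)=g(s).$$

This is the constraint obtained by widening the input and output layers of a network while keeping its old weights. CSR may also fine-tune those weights afterwards, which can only enlarge the set of exact fits.

As usual in identifiability theory, we compare the target with fitted models whose state is $\hat z_t=h(z_t)$. We take $h$ to be a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^n$. All these models generate the same data. We call $h$ *admissible* if the fitted model also retains the source's mean mechanisms:

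$$\mathbb E\,h^s\big(F(h^{-1}(s,0),a)+\epsilon\big)=f(s,a),\qquad G(h^{-1}(s,0))=g(s)\qquad\text{for all }s,a.\tag{1}$$

### 2.2 Characterization of Linear Expansions

A linear source $\Sigma=(A,B,C)$ has $f(s,a)=As+Ba$ and $g(s)=Cs$. Its linear expansions are the models $\hat\Sigma$ with

$$\hat A=\begin{pmatrix}A&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad \hat B=\begin{pmatrix}B\\B_2\end{pmatrix},\qquad \hat C=\begin{pmatrix}C&C_2\end{pmatrix}.\tag{2}$$

Two linear models are *equivalent* if their mean responses to actions agree, that is, if they have the same transfer function $H(\zeta)=C(\zeta I-A)^{-1}B$. Noise and additive change factors do not affect $H$. A model is *minimal* if it is controllable and observable.

For a target $\Sigma'$, let $\kappa(\Sigma,\Sigma')$ be the least $k$ for which some expansion (2) is equivalent to $\Sigma'$. This expansion need not be minimal. We write $\mu=\min(m,p)$ and $\nu=\max(m,p)$.

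### 2.3 Identifiability of Expanded World Models

Theorem 1 treats nonlinear models, and Theorem 2 treats linear ones. Theorem 3 computes $\kappa$, and Corollary 1 applies it to distribution shifts. Proofs are in Appendix A. "Almost every" refers to Lebesgue measure on all coefficients, including those of the source.

**Definition 1** (Identifiable expansion). An expansion is *identifiable* if every admissible $h$ satisfies $h^s(s,x)=s$ and $h(s,0)=(s,0)$. A linear expansion is *linearly identifiable* if every equivalent linear expansion of the same source by $k$ variables differs from it by a change of basis $\operatorname{diag}(I_d,S)$.

Maps of these forms always preserve the source, so freezing alone cannot give more. Let $\mathcal P_D$ be the space of polynomial transitions of degree at most $D$ in $z$ and at most $D$ in $a$.

**Theorem 1** (Identifiability of nonlinear expansions). *Let $\epsilon\sim\mathcal N(0,Q)$ with $Q\succ0$, let $G$ be arbitrary, and let $D>(d+1)(n+1)$.*

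1. *If $k\le m$, almost every $F\in\mathcal P_D$ gives an identifiable expansion.*
2. *If $k<m$, so does $F_0+F$, for any fixed smooth $F_0$ and almost every $F\in\mathcal P_D$.*
3. *If $k>m$, no polynomial $F$, of any degree, gives an identifiable expansion.*

*In cases 1 and 2, suppose also that the old and new blocks are conditionally independent given the previous state and action, in both the true and the fitted model. Then $h(s,x)=(s,h^x(x))$.*

**Theorem 2** (Identifiability of linear expansions). *If some integer $j\ge1$ satisfies*

$$j(k-\mu)\le d\le j(\nu-k),\tag{3}$$

*then almost every expansion (2) is linearly identifiable. Otherwise, almost none is.*

**Theorem 3** (Number of added variables). *Let $n\ge\max(d,\mu)$. For almost every source $\Sigma$ of dimension $d$ and target $\Sigma'$ of dimension $n$, the number $\kappa(\Sigma,\Sigma')$ equals*

$$\kappa_0=\max\left\{n-d,\ \max_{j\ge1}\min\left(\mu+\Big\lceil\frac{n-\mu}{j}\Big\rceil,\ \nu-\Big\lfloor\frac dj\Big\rfloor\right)\right\},\tag{4}$$

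*with one exception. If $m=p$, $n=d+m$, $d$ is odd, and $\det(H-H')$ has no real zero, then $\kappa=\kappa_0+1$. In all cases, an optimal expansion can be chosen whose nonzero eigenvalues are those of the target.*

**Corollary 1** (Shifts that look like expansions). *For almost every source and target of the same dimension $d\ge\mu$, we have $\kappa\le\lceil(m+p)/2\rceil$. Equality holds when $d\ge\nu^2$.*

## 3 A Three-Step Procedure for Recovering the Expansion

Suppose that (3) holds. Transposing the models if necessary, assume $m\le p$.

1. *Fit the target.* Compute any minimal model $(A',B',C')$ with the target's transfer function.
2. *Match rollouts.* Solve the linear equations for all pairs of $j$-step mean rollouts, one in each model, with the same actions and observations. The pairs of states that occur span the graph of a linear map $\iota$.
3. *Separate the variables.* Use the columns of $\iota$ as the old directions, and a basis of the column space of $[A'\iota-\iota A,\ B'-\iota B]$ as the new ones.

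Appendix A.2 shows that, for almost every expansion, $\iota(s)=(s,0)$ in the true coordinates and $[A_{21},B_2]$ has rank $k$. Step 3 therefore returns the true decomposition.

## 4 Examples

The theorems answer three practical questions.

**Q1: Do more sensors protect the old variables?** In the nonlinear setting they do not: part 3 of Theorem 1 applies even when $G$ is invertible. In linear models they do. Condition (3) fails when $2k>m+p$, and holds for all large $d$ when $2k<m+p$. Parameter counting does not decide the remaining cases:

| $(m,p,k)$ | Source dimensions for which (3) holds |
|---|---|
| $(1,1,1)$ | none |
| $(1,2,1)$ | all |
| $(1,5,3)$ | even $d$ |
| $(1,8,4)$ | all except $1,2,5$ |

In particular, if $\nu\ge2$, a generic linear curriculum that adds one variable per task identifies every added variable up to scale.

**Q2: Does a successful small expansion show that a variable has appeared?** No. Take two actions, four sensors and $d=1000$, and redraw every coefficient of the environment at random. By Corollary 1, three added variables give an exact fit and two do not. The fitted model is stable whenever the target is.

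**Q3: Is a spare variable harmless?** No. Given (2), add a variable $w$ with $w_{t+1}=x_{1,t}$, and replace $s$ by $s+vw$ for any $v\in\mathbb R^d$. The frozen block and the predictions are unchanged, but the old coordinates have a new meaning.

## 5 Related Work

Networks that grow across tasks go back at least to Rusu et al. (2016). Yang et al. (2025) and Feng et al. (2026) grow the latent spaces of structured world models. The theory for CSR builds on Khemakhem et al. (2020) and Yao et al. (2022). It requires conditional independence and the linear independence of certain derivative vectors. The third-order vectors vanish for additive Gaussian noise of constant covariance, which is the setting of Theorem 1. Zhang et al. (2026) identify linear Gaussian controlled dynamics up to an orthogonal map, under invertible observations. These results do not use a frozen source as identifying information. Zeng and Lee (2024) study the expressive power of low-rank updates to frozen feedforward networks and transformers, a question similar in spirit to Theorem 3.

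The closest work on the linear side concerns model reduction. Gallivan et al. (2003) showed that any scalar transfer function can be obtained by truncating a complex realization of any other of higher degree. Vandendorpe and Van Dooren (2004) posed the multivariable problem. Halevi (2004) studied the existence and multiplicity of such projections through a matrix pencil, and Genin and Vandendorpe (2007) studied generic existence. Our comparison with the last two papers rests on summaries of them.

The use of the difference system and its zeros comes from this literature. Deciding whether $\kappa=n-d$ is its embedding problem, and we claim no priority for that case or for the square case $m=p$ of Theorem 2. To our knowledge, the nonlinear threshold, the general criterion (3), and the formula (4) for possibly non-minimal expansions are new.

Several proof ideas have earlier sources. Polynomial perturbations follow Sauer et al. (1991), and our counterexample adapts the method of Wijsman (1958) for incomplete exponential families. The linear arguments were guided by the theory of generic subrepresentations (Schofield, 1992), although they do not depend on it.

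## 6 Conclusions and Future Work

Freezing a world model preserves its variables only up to a definite number of additions. This number is set by the actions for generic polynomial dynamics, and by actions and sensors together for linear models.

Our results concern exact fits, continuous actions and generic coefficients. Theorem 1 also assumes that the fitted state is a reparameterization of the true one. We freeze only mean mechanisms. The positive results remain valid if one also freezes the noise law or requires factorized transitions, but the negative results need not. Finding the thresholds under those constraints, or for a prescribed sparse graph, remains open.

## A Proofs

**Notations.** For linear models $\Sigma,\Sigma'$ with state spaces $X,X'$ of dimensions $d,n$, put $N=d+n$. Their *difference system* on $X\oplus X'$ is

$$\mathbf A=\operatorname{diag}(A,A'),\qquad \mathbf B=\begin{pmatrix}B\\B'\end{pmatrix},\qquad \mathbf C=\begin{pmatrix}C&-C'\end{pmatrix}.$$

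A *$j$-chain* is a tuple $(v_1,\dots,v_j,a_1,\dots,a_{j-1})$ with $v_{t+1}=\mathbf Av_t+\mathbf Ba_t$ for $t<j$ and $\mathbf Cv_t=0$ for $t\le j$. Let $c_j$ be the dimension of the space of $j$-chains.

A *register* of length $\ell$ consists of basis vectors, called cells, on which the transition acts as $b_1\mapsto\cdots\mapsto b_\ell\mapsto0$. A sensor *reads* it by returning the coefficient of $b_\ell$.

We use the following standard facts.

- If a linear model is equivalent to a minimal one, its reachable subspace maps onto the minimal state space by a linear map intertwining the two models. If the dimensions agree, this is a unique change of basis. Almost every model is minimal (Kailath, 1980).
- Semialgebraic sets are closed under projection and are finite unions of manifolds. Their dimension is at most that of their image under a projection plus the largest fiber dimension (Bochnak et al., 1998).
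- A nonempty Zariski-open subset of $\mathbb C^q$ contains almost every real point.

### A.1 Proof of Theorem 1

Steps 1–3 prove part 1 and the final assertion. Step 4 proves part 2, and Step 5 proves part 3.

**Step 1: derive a divisibility constraint.** Let $k\le m$ and $F\in\mathcal P_D$. Write $a(t)=(t,0,\dots,0)$. Let $\mathcal J_z(t)$ be the Jacobian of $F$ with respect to $z$ and the first $k$ action coordinates, evaluated at $(z,a(t))$. Let $J_0$ be the matrix of $s\mapsto(s,0)$.

A *candidate* is a triple $\tau=(s,z,J)$, where $J$ is an injective $n\times d$ matrix. It is *spurious* if $(z,J)\ne((s,0),J_0)$. Define polynomial matrices

$$M(t)=\mathcal J_z(t)\operatorname{diag}(J,I_k),\qquad R(t)=\text{the first $d$ rows of }\mathcal J_{(s,0)}(t)\operatorname{diag}(J_0,I_k).$$

The matrix $M$ is $n\times n$. Let $v(t)$ be the column of cofactors of its last row, so that $Mv=(0,\dots,0,\det M)^\top$.

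Given an admissible $h$, put $\iota(s)=h^{-1}(s,0)$ and $\Pi(y)=\mathbb E\,h^s(y+\epsilon)$. As $h^s$ has linear growth, this Gaussian convolution extends to an entire function on $\mathbb C^n$. By (1),

$$\Pi(F(\iota(s),a))=f(s,a).\tag{5}$$

Differentiate in $s$ and the first $k$ actions. For the candidate $(s,\iota(s),\nabla\iota(s))$ this gives

$$R(t)=\Lambda(t)M(t),\qquad \Lambda(t)=\nabla\Pi\big(F(\iota(s),a(t))\big).\tag{6}$$

Since $\Lambda$ is entire, (6) holds for complex $t$. Each entry of $Rv$ is thus an entire multiple of $\det M$. Both are polynomials, so

$$\det M\ \text{ divides every entry of }\ Rv\ \text{ in }\mathbb R[t].\tag{7}$$

**Step 2: exclude all spurious candidates.** The image of the linear map $F\mapsto\mathcal J_z$ contains every matrix with entries of degree less than $D$. For $z\ne z'$, the image of $F\mapsto(\mathcal J_z,\mathcal J_{z'})$ contains every pair of such matrices. Indeed, cubics in the state interpolate arbitrary values and gradients at two points. In the action coordinates, $\int_0^{a_1}P_1+\sum_{i\ge2}a_iP_i(a_1)$ has prescribed gradient $(P_i(t))_i$ along $a(t)$.

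Fix a spurious candidate. We claim that the set of $F$ satisfying (7) has codimension at least $D-1$. There are two cases.

*The case $Rv\equiv0$.* Fix distinct reals $t_1,\dots,t_D$. The values of the Jacobians at these points can be prescribed independently. The number $R_1(t_i)v(t_i)$ is the determinant with rows $M_1,\dots,M_{n-1},R_1$. We check that it is a nonzero polynomial in the values at $t_i$.

If $z\ne(s,0)$, all these rows are arbitrary. If $z=(s,0)$, then $J\ne J_0$. Choose the first row of $\mathcal J_z(t_i)$ to be $(\alpha,\beta)$ with $\alpha J\ne\alpha J_0$ and $\beta\ne0$. Then $M_1=(\alpha J,\beta)$ and $R_1=(\alpha J_0,\beta)$ are independent. The rows $M_2,\dots,M_{n-1}$ are arbitrary and can complete a basis. Hence this case has codimension at least $D$.

*The case $Rv\not\equiv0$.* Fix the first $n-1$ components of $F$. This fixes $R$ and $v\not\equiv0$. The divisors of a nonzero entry of $Rv$ lie on finitely many lines in $\mathbb R[t]$. Meanwhile, $\det M=M_nv$ is linear in the last component of $F$. This linear map has rank at least $D$, since $M_n$ can be any row of degree less than $D$. Hence this case has codimension at least $D-1$.

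The set of pairs $(\tau,F)$ with $\tau$ spurious and (7) true is semialgebraic, because the quotients in (7) have bounded degree. Candidates form a set of dimension $d+n+nd<D-1$. The set of pairs therefore has dimension less than $\dim\mathcal P_D$, and its projection to $\mathcal P_D$ is null. Outside this null set, every admissible $h$ has $\iota(s)=(s,0)$ for all $s$.

**Step 3: identify the old variables everywhere.** For almost every $F$, the Jacobian of $F(s,0,a)$ in $s$ and the first $k$ actions is invertible at the origin. The values $F(s,0,a)$ then cover an open set, on which (5) reads $\Pi(y)=y^s$. By analyticity this holds everywhere.

Thus $h^s(z)-z^s$ has zero Gaussian convolution. It is a tempered distribution, and the Fourier transform of a Gaussian has no zeros. Hence $h^s(z)=z^s$.

Under the additional independence assumption, $\epsilon^s$ is independent of $\epsilon^x$, and $y^s+\epsilon^s$ is independent of $h^x(y+\epsilon)$ for $y$ in that open set. For bounded continuous $\varphi$, the function $\mathbb E\,\varphi(h^x(\sigma,y^x+\epsilon^x))$ is then constant in $\sigma$, for an open set of $y^x$. The same analyticity and Fourier argument shows that $\varphi(h^x(\sigma,\cdot))$ does not depend on $\sigma$. So $h^x$ depends only on $x$.

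**Step 4: treat smooth transitions.** Let $k<m$. Define $\mathcal J,M,R$ for $F_0+F$, using $k+1$ action coordinates. Now $M$ is $n\times(n+1)$, and (6) holds for real $t$. It forces the determinant with rows $M_1,\dots,M_n,R_1$ to vanish at $t_1,\dots,t_D$. For each spurious candidate, the argument of Step 2 shows that these conditions have codimension at least $D$ in the Jacobian values.

Split the spurious candidates into the manifolds $\{z\ne(s,0)\}$ and $\{z=(s,0),\,J\ne J_0\}$. On each, send $(\tau,F)$ to $J$ together with the Jacobian values at the two states, or the one state, involved. This is a smooth submersion, by the interpolation in Step 2. The bad pairs are the preimage of a semialgebraic set of codimension at least $D$. They form a finite union of manifolds of dimension less than $\dim\mathcal P_D$, so their projection is null. Step 3 applies unchanged.

**Step 5: construct an alternative when $k>m$.** The $n$ components of $F(s,0,a)$ are polynomials in $d+m<n$ variables. Hence some nonzero polynomial $P$ satisfies $P(F(s,0,a))\equiv0$.

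Let $\gamma$ and $\gamma'$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(0,I+Q)$. Let $W_L$ be the space of polynomials on $\mathbb R^n$ of degree at most $L$. Convolution with the noise sends $\partial^\alpha\gamma$ to $\partial^\alpha\gamma'$, so it maps $W_L\gamma$ bijectively onto $W_L\gamma'$.

The functions $\delta\in W_L\gamma$ whose convolution is a polynomial multiple of $P\gamma'$ form a space of dimension $\binom{L-\deg P+n}{n}$. Requiring $\delta(s,0)\equiv0$ imposes at most $\binom{L+d}{d}$ linear conditions. Since $n>d$, a nonzero such $\delta$ exists for large $L$.

Put $h(z)=z+c\,\delta(z)(1,0,\dots,0)^\top$. The gradient of $\delta$ is bounded, so $h$ is a bi-Lipschitz diffeomorphism for small $c\ne0$. It fixes every $(s,0)$, and $\mathbb E\,\delta(F(s,0,a)+\epsilon)=0$. Thus (1) holds, although $h^s(s,x)\not\equiv s$. ∎

### A.2 Proof of Theorem 2

The transposition $(A,B,C)\mapsto(A^\top,C^\top,B^\top)$ preserves expansions, equivalence and linear identifiability. We therefore assume $m\le p$ from now on. Step 1 proves sufficiency. If (3) has no solution, then either $k>m$ or $k=m=p$. Steps 2 and 3 treat the first case, and Step 4 the second.

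**Step 1: prove uniqueness.** Consider two rank conditions.

- **(V)** If $e_{t+1}=Ae_t+A_{12}x_t$ and $Ce_t+C_2x_t=0$ for $1\le t\le j$, then $e_1=0$ and $x_1=\dots=x_j=0$.
- **(E)** Along source rollouts $s_{t+1}=As_t+Ba_t$, put $y_t=A_{21}s_t+B_2a_t$. The map $(s_1,a_1,\dots,a_j)\mapsto(y_1,\dots,y_j)$ is onto.

Both are Zariski open, so they hold almost everywhere once each has an example.

For (V), take $A_{12}=0$ and let $k$ sensors return $x$. Let the other $p-k$ sensors read registers of length at most $j$ that together make up $s$. This is possible since $d\le j(p-k)$.

For (E), take $B_2$ onto if $k\le m$. Otherwise take $B=0$, let $m$ coordinates of $y$ equal the action, and let the others read $k-m$ registers of length at least $j$. This is possible since $j(k-m)\le d$.

Assume (V), (E) and minimality. Let $v_t=(\bar s_t,(s_t,x_t))$ be a $j$-chain of $(\Sigma,\hat\Sigma)$. Applying (V) to $e_t=s_t-\bar s_t$ gives $v_t=(s_t,(s_t,0))$. The chains are therefore exactly the source rollouts with $y_1=\dots=y_{j-1}=0$. By (E),

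$$c_j=d-(j-1)(k-m).$$

We claim that the states $s_t$ of these chains span $\mathbb R^d$. Suppose a row $\xi$ annihilates them all. Then, on arbitrary source rollouts, there are identities

$$\xi s_t=\sum_{i=1}^{j-1}\eta_{t,i}\,y_i\qquad(1\le t\le j).$$

Put $\eta_t(\zeta)=\sum_i\eta_{t,i}\zeta^{i-1}$. Shift the identity for $t$ by one step and compare it with that for $t+1$. By (E), $\eta_{t+1}=\zeta\eta_t$. Thus $\eta_j=\zeta^{j-1}\eta_1$ has degree less than $j-1$, which forces $\eta_1=0$ and $\xi=0$.

Now let $T$ be the change of basis from $\hat\Sigma$ to another equivalent expansion $\tilde\Sigma$. The source rollouts with $\tilde y_1=\dots=\tilde y_{j-1}=0$ give chains $(s_t,T^{-1}(s_t,0))$. They form a space of dimension at least $c_j$, so they are all the chains. By the claim, $T(s,0)=(s,0)$ for all $s$.

The frozen blocks of $T\hat A=\tilde AT$ and $T\hat B=\tilde B$ now give $T_{12}[A_{21},B_2]=0$. By (E), $[A_{21},B_2]$ has rank $k$. Hence $T_{12}=0$.

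**Step 2: construct an infinitesimal ambiguity.** Suppose $k>m$ and (3) has no solution. Put $j=\lfloor d/(k-m)\rfloor\ge0$. Then $d<(j+1)(k-m)$, and $i(p-k)<d$ for $0\le i\le j$.

Consider rows $w_t=(\xi_t,\eta_t)\in\mathbb R^{d+k}$, for $0\le t\le i$, satisfying

$$w_t\hat B=0,\qquad \xi_{t+1}=\xi_tA+\eta_tA_{21},\qquad \xi_0=\xi_{i+1}=0.\tag{8}$$

These are $(i+1)m+d$ equations in the $(i+1)k$ entries of the $\eta_t$. A nonzero solution exists for $i=j$. Take one with $i$ least; then $\eta_0\ne0$.

The rows $\xi_1,\dots,\xi_i$ are independent. To see this, let $Y$ be their span and $b=\dim Y$. Let $W$ be the span of the $w_t$. Both $w\mapsto\xi$ and $w\mapsto\xi A+\eta A_{21}$ send $W$ into $Y$. The first is onto and kills $w_0\ne0$, so $\dim W\ge b+1$. Solving (8) inside $W$, with $b$ in place of $i$, involves at least $(b+1)^2$ unknowns and only $(b+2)b$ equations. Minimality of $i$ gives $b\ge i$.

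Since $d+ik>ip$, there is a nonzero $(e_1,x_1,\dots,x_i)$ satisfying the equations in (V) for $t\le i$. Set $x_{i+1}=0$ and

$$\Xi=\sum_{t=1}^{i+1}\begin{pmatrix}e_t\\x_t\end{pmatrix}w_{i+1-t}.$$

Then $\Xi\hat B=0$, the first $d$ columns of $\hat C\Xi$ vanish, and

$$(\Xi\hat A)_{11}=\sum_{t=1}^{i}e_{t+1}\xi_{i+1-t}=(\hat A\Xi)_{11}.$$

So the variation $(\Xi\hat A-\hat A\Xi,\ \Xi\hat B,\ -\hat C\Xi)$ leaves the source fixed.

Moreover, $\Xi$ is not of the form $\operatorname{diag}(0,S)$. If $i\ge1$, its first $d$ columns are not all zero, by the independence of the $\xi_t$. If $i=0$, then $\Xi_{12}=e_1\eta_0\ne0$.

**Step 3: obtain actual alternatives.** Fix the source, and let $\Psi$ send the free entries of (2) to $(\hat C\hat A^t\hat B)_{0\le t<2n}$. By Cayley–Hamilton, its fibers are equivalence classes. At almost every point, $\hat\Sigma$ is minimal and $\nabla\Psi$ has locally constant rank. The fiber is then locally a manifold of dimension $\dim\ker\nabla\Psi$.

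This kernel contains the variations induced by $\Xi$ and by all matrices $\operatorname{diag}(0,S)$. A matrix that induces zero variation commutes with $\hat A$ and kills $\hat B$, so it is zero by controllability. The fiber therefore has dimension at least $k^2+1$. It cannot lie in one orbit of the $k^2$-dimensional group of matrices $\operatorname{diag}(I,S)$.

**Step 4: treat $k=m=p$.** We use Propositions 1 and 2 below. Near the example with real zeros in the proof of Proposition 2, there is a real pair in $\mathcal G$ for which $\Gamma$ has a real invariant subspace of dimension $d$. By Proposition 1, its target is similar to an expansion of its source. Since $\mathcal G$ is invariant and Zariski open, it contains $(\Sigma,\hat\Sigma)$ for almost every expansion.

For such a pair, $U=\{(s,(s,0))\}$ and $Z=\{(s,(s,x))\}$ form a matching of gap $m$. As $\mathbf{CB}$ is invertible, $Z=U\oplus\operatorname{im}\mathbf B$, and so $U$ is $\Gamma$-invariant.

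The other $d$ eigenvalues of $\Gamma$ define a real invariant subspace $U'\ne U$. By Proposition 2, $U'$ and $U'\oplus\operatorname{im}\mathbf B$ form a matching. Proposition 1 gives an equivalent expansion whose change of basis $T$ satisfies $U'=\{(s,T^{-1}(s,0))\}$. Hence $T\ne\operatorname{diag}(I,S)$. ∎

**Proposition 1.** *Call subspaces $U\subset Z\subset X\oplus X'$ a* matching *if*

$$\mathbf CU=0,\qquad \mathbf AU+\operatorname{im}\mathbf B\subset Z,$$

*$U$ projects injectively to $X$, and $Z$ projects onto $X'$. Its* gap *is $\dim Z-\dim U$. If $\Sigma'$ is minimal, then $\kappa(\Sigma,\Sigma')$ is the least gap of a matching. Moreover:*

1. *If also $U$ projects injectively to $X'$ and $Z$ projects onto $X$, the resulting expansion can be chosen with the same nonzero eigenvalues as $A'$.*
2. *If $\dim U=d$ and $\dim Z=n$, it is obtained from $\Sigma'$ by a change of basis $T$ with $U=\{(s,T^{-1}(s,0))\}$.*

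*Proof.* Take an equivalent expansion by $k$ variables. Let $X_R$ be its reachable subspace and $\rho:X_R\to X'$ the intertwining surjection. Let $Z$ and $U$ be the images of $X_R$ and $X_R\cap\{x=0\}$ under $z\mapsto(z^s,\rho z)$. By (2), they form a matching. Its gap is at most $k$.

Conversely, take a matching. Then $U$ is the graph of a map $\iota:X_1\to X'$ with $X_1\subset X$. Put $X_0=Z\cap X$, and choose complements

$$X=X_1\oplus X_c=X_0\oplus X_2.$$

Let $q_0,q$ be the projections for the second decomposition. There is a map $\pi:X'\to X_2$ with $Z=\{(s,z'):qs=\pi z'\}$. The matching conditions say that $\pi B'=qB$ and that, on $X_1$,

$$\pi\iota=q,\qquad \pi A'\iota=qA,\qquad C'\iota=C.$$

The space $\hat X=X_0\oplus X'\oplus X_c$ has dimension $d$ plus the gap. For $s=s_1+s_c$, define

$$\hat\iota s=(q_0s,\iota s_1,s_c),\qquad \hat\pi(z_0,z',z_c)=z_0+\pi z'+qz_c.$$

Then $\hat\pi\hat\iota=I$. Put $\hat B=(q_0B,B',0)$, and

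$$\hat C(z_0,z',z_c)=C'z'+Cz_c,\qquad \hat A(z_0,z',z_c)=\big(L_0(z_0,z',z_c),\ A'z'+L_1z_c,\ L_2z_c\big).$$

Choose the linear maps $L_i$ so that $L_0\hat\iota=q_0A$ and $\pi L_1+qL_2=qA|_{X_c}$. This is possible because $\hat\iota$ is injective and $\hat\pi$ is onto. Substitution gives

$$\hat\pi\hat A\hat\iota=A,\qquad \hat\pi\hat B=B,\qquad \hat C\hat\iota=C.$$

The model is therefore an expansion in the decomposition $\operatorname{im}\hat\iota\oplus\ker\hat\pi$. Actions never reach $X_c$, and $X_0$ never affects observations, so it is equivalent to $\Sigma'$.

In case 1, $\iota$ is injective and $\pi$ is onto. We can then take $L_0|_{X_0}=0$ and $L_2=0$. In case 2, $\hat X=X'$ and $\hat\iota=\iota$. ∎

**Proposition 2.** *Let $m=p\le n$. There is a nonempty Zariski-open set $\mathcal G$ of complex pairs, invariant under changes of basis in $X$ and $X'$, on which the following hold.*

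1. *$\mathbf{CB}$ is invertible, and $\Gamma=(I-\mathbf B(\mathbf{CB})^{-1}\mathbf C)\mathbf A$, acting on $\ker\mathbf C$, has simple eigenvalues. They are the zeros of $\det(H-H')$.*
2. *For every $\Gamma$-invariant $U$, both $U$ and $U\oplus\operatorname{im}\mathbf B$ project to $X$ and to $X'$ with maximal rank.*

*Proof.* If $\mathbf{CB}$ is invertible, a Schur complement in $\operatorname{im}\mathbf B\oplus\ker\mathbf C$ gives

$$\det(H-H')(\zeta)=\det(\mathbf{CB})\,\frac{\det(\zeta I-\Gamma)}{\det(\zeta I-\mathbf A)}.$$

Require in addition that $\Gamma$ have simple eigenvalues, none shared with $\mathbf A$. These conditions are open and imply assertion 1.

For an example, take distinct real poles $\lambda_i$ and a diagonal transfer function. Let $m-1$ entries be of the form $1/(\zeta-\lambda_i)$. Let the last entry have the remaining $N-m+1$ poles and $N-m$ simple real zeros. It has a realization with $\mathbf A$ diagonal, which is a pair.

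For assertion 2, first consider systems with $\mathbf A$ diagonal. They form a space of dimension $N+2Nm$. An invariant subspace of dimension $u$ is spanned by vectors $v_l=(\zeta_lI-\mathbf A)^{-1}\mathbf Bb_l$ with $\mathbf Cv_l=0$.

Consider all tuples $(\mathbf A,\mathbf B,(\zeta_l,b_l)_{l\le u},\mathbf C)$ with $\zeta_l\notin\operatorname{spec}\mathbf A$, $\mathbf Cv_l=0$, and $[v_1,\dots,v_u,\mathbf B]$ of full column rank. The equations are linear in $\mathbf C$. So these tuples form a vector bundle over an open subset of an affine space. It is irreducible, of dimension

$$N+Nm+u(1+m)+m(N-u)=N+2Nm+u.$$

Permutations of the $N$ coordinates act on it. Hence no maximal minor of $[v_1,\dots,v_u]$ or of $[v_1,\dots,v_u,\mathbf B]$ vanishes identically. The locus where some such minor vanishes has smaller dimension. Its nonempty fibers over $(\mathbf A,\mathbf B,\mathbf C)$ have dimension at least $u$, because the $b_l$ can be rescaled. Its image is therefore not dense.

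Thus both assertions hold on a dense open set of diagonal systems. Changes of basis in $X$ and $X'$ carry this set onto a dense constructible set of pairs, which contains a nonempty open set. Take $\mathcal G$ to be the union of the translates of that open set. ∎

### A.3 Proof of Theorem 3

We count chains to bound the gap of a matching from below, and then construct a matching that attains the bound. Recall that $m\le p$, and note that $m\le\kappa_0\le n$. For an integer $k$, the inequality $k\ge\kappa_0$ means that $k\ge n-d$ and

$$\text{for every }j\ge1,\qquad n-m\le j(k-m)\quad\text{or}\quad j(p-k)\le d.\tag{9}$$

**Step 1: count chains.** Counting equations gives

$$c_j\ge\max\{0,\ N-m-j(p-m)\}.\tag{10}$$

The following $N$-dimensional *test system* attains equality for all $j$. Its first $m$ coordinates store the last action and are returned by $m$ sensors. The other $N-m$ coordinates form $p-m$ unactuated registers, possibly empty, whose lengths differ by at most one. Each is read by its own sensor. If $p=m$, they instead form a single unread register. A read register of length $\ell$ contributes $\max(0,\ell-j)$ to $c_j$, which gives equality.

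Equality in (10) is Zariski open and invariant under similarity. It thus holds for some complex system with $\mathbf A$ diagonal, and such a system is a pair. Hence equality holds for all $j$, for almost every real pair.

**Step 2: prove the lower bound.** Take a matching of gap $k$, and put $u=\dim U$. Then $n-k\le u\le d$, so $k\ge n-d$.

Chains with all states in $U$ have $ju+(j-1)m$ unknowns, subject to $j-1$ equations with values in $Z$. Therefore

$$c_j\ge u-(j-1)(k-m)\ge n-m-j(k-m).$$

Together with equality in (10), this gives (9). By Proposition 1, $\kappa\ge\kappa_0$.

**Step 3: construct subspaces in the test system.** Let $\kappa_0\le k\le n$, excluding the case $k=m=p$. Put $r=k-m$.

The $r$ longest registers contain at least $n-m$ cells. If $k\ge p$, they are all the registers, and the claim is clear. Otherwise put $j=\lfloor d/(p-k)\rfloor+1$, so that (9) gives $n-m\le jr$. If the $r$ longest registers all have length at least $j$, we are done. If not, the other $p-k$ registers contain at most $(j-1)(p-k)\le d$ cells, which leaves at least $N-m-d=n-m$.

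Since $r\le n-m$, we can choose exactly $r$ disjoint nonempty intervals of cells, of lengths $\ell_1,\dots,\ell_r$ summing to $n-m$.

In any system, define a *run* of length $\ell\ge2$ to be an $(\ell-1)$-chain followed by $v_\ell=\mathbf Av_{\ell-1}$. A run of length one is an arbitrary vector. Given runs of lengths $\ell_1,\dots,\ell_r$, form two matrices:

- $M_U$ has as columns all states except the last of each run. There are $n-k$ of them.
- $M_Z$ has as columns all states of the runs and the columns of $\mathbf B$. There are $n$ of them.

Their column spaces satisfy $U\subset Z$, $\mathbf CU=0$ and $\mathbf AU+\operatorname{im}\mathbf B\subset Z$. In the test system, the chosen intervals are runs with zero actions, and $M_Z$ has full column rank.

**Step 4: put the subspaces in general position.** Work over $\mathbb C$, on the open set of systems with equality in (10) for the finitely many chain lengths used. Over this set, tuples of runs form an algebraic vector bundle. Full column rank of $M_Z$ is a nonempty open condition, invariant under similarity. It therefore holds at some point with $\mathbf A$ diagonal.

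The restriction of the bundle to diagonal systems is irreducible and invariant under coordinate permutations. Some maximal minor of each of $M_U,M_Z$ is not identically zero on it. By symmetry, none is identically zero. By irreducibility, all are nonzero at a common point, which lies over a pair.

The projection of a vector bundle is open. So for almost every real pair, the product of these minors is a nonzero polynomial on the fiber. The fiber is defined by real linear equations, so this polynomial is nonzero at a real point.

At that point, $U$ and $Z$ project to $X$ and $X'$ with maximal rank. Since $\dim U=n-k\le d\le n=\dim Z$, they form a matching of gap $k$, and case 1 of Proposition 1 applies. This proves the theorem unless $\kappa_0=m=p$.

**Step 5: treat $\kappa_0=m=p$.** Here $0\le n-m\le d\le\dim\ker\mathbf C$. By Proposition 2, any real $\Gamma$-invariant $U$ with $n-m\le\dim U\le d$ gives a matching $(U,U\oplus\operatorname{im}\mathbf B)$ of gap $m$. Case 1 of Proposition 1 again applies.

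A real operator with simple eigenvalues has invariant subspaces of every even dimension up to its size. It has them in every dimension if it has a real eigenvalue, and in no odd dimension otherwise. A suitable $U$ therefore exists except when $n-m=d$ is odd and $\Gamma$ has no real eigenvalue.

In that case, a matching of gap $m$ would have $\dim U=d$ and $Z=U\oplus\operatorname{im}\mathbf B$. Then $U$ would be invariant and of odd dimension, which is impossible. Steps 3 and 4 with $k=m+1\le n$ give $\kappa=m+1$. ∎

### A.4 Proof of Corollary 1

Since $n=d$, the exception in Theorem 3 does not occur. Take $k=\lceil(m+p)/2\rceil$, so that $k-m\ge p-k$. Whenever $j(p-k)>d$, we have $j(k-m)>d-m$. Thus (9) holds.

Now let $d\ge p^2$ and $m\le k<(m+p)/2$. Put $q=p-k\ge1$ and $j=\lfloor d/q\rfloor+1$. Then $j(p-k)>d$. Since $k-m\le q-1$ and $d/q\ge p\ge q+m$,

$$j(k-m)\le\Big(\frac dq+1\Big)(q-1)=d-\frac dq+q-1<d-m.$$

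So (9) fails. As $\kappa_0\ge m$, this proves equality. ∎
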